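# Near-Optimal Best-Arm Identification under Coupled Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In coupled best-function identification, $K$ smooth strongly convex objectives share parameters through an affine constraint. Every noisy query forces a projected gradient step, and the learner must find the objective with the smallest standalone minimum. The best available guarantee multiplies an access factor $\sum_i n_i$ by the statistical cost of the smallest gap, where $n_i$ is the number of updates that contracts arm $i$ by a constant factor. Under the same assumptions, we obtain the expected cost

$$\widetilde O\Big(\sum_i \Big[n_i+\chi_i\frac{\sigma_{g,i}^2}{\mu_i\Delta_i}+\frac{\sigma_{f,i}^2}{\Delta_i^2}\Big]\Big)$$

with a universal constant, so access no longer multiplies the $\Delta^{-2}$ term. The factor $\chi_i$ is the condition number of the access matrix when step sizes are known in advance. It is $\widetilde O(n_i)$ when they may react to the sampled gradient. Lower bounds match every term in both cases up to logarithmic factors. We also determine, up to constants, how many repeated queries at one state are needed under a constant step size. Finally, we show that vanishing access cannot make the cost diverge at a fixed gap and bounded anchor radius, a case left open in earlier work.

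## 1 Introduction

When candidate models are trained with tied parameters, evaluating one of them disturbs the rest. Anonymous (2027) modelled this as a best-arm problem along a single trajectory. That paper characterized when the standalone optima are identifiable and gave a $\delta$-correct algorithm, Geometric Block Certificates (GBC).

The price of coupling remained undetermined. The guarantee for GBC is the *product* of an access cost and a sampling cost. The accompanying lower bounds, which use exact gradients, give only their *sum*. We show that neither is the right answer in general. Access and value noise add, while access and gradient noise multiply, by a factor that depends on the kind of step size.

**Problem.** Arm $i$ is an unknown function $f_i$ of one block of a joint state confined to an affine set. The learner chooses an arm and a batch size and sees noisy values and gradients at the current state. The application then takes a projected gradient step that the learner cannot tune. The goal is to find $\arg\min_i\min_z f_i(z)$ with probability $1-\delta$ from few samples.

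**Contributions.**

- **Algorithm.** Theorem 1 replaces the bound of Anonymous (2027, Theorem 2 and Corollary 1) by a sum of three terms per arm, each with that arm's own gap. It needs no additional assumption and no uniform controls.
- **Lower bounds.** Theorem 2 matches the three terms up to logarithms. Its two gradient-noise bounds are new. Together with Theorem 1, they show that a step size that reacts to the sampled gradient, even by a factor of two, can be polynomially more costly than a constant one.
- **Batches.** At constant gain $\theta$, the batch size needed to resolve a gap $\Delta$ has order $\theta\sigma_g^2/\Delta$. Below this size, identification can be impossible at any cost. Vanishing gains with a divergent sum require neither batches nor a gain floor (Theorem 3).
- **Vanishing access.** At a fixed gap and bounded anchor radius, the cost stays bounded as access vanishes (Proposition 1).

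## 2 Related Work

**Best-arm and best-function identification.** Dorn et al. (2025) study function-valued arms, each with its own optimizer. The coupled model is due to Anonymous (2027), whose bound is the best we know for it. We reuse that paper's change of coordinates, feasible anchors, and challenger–helper geometry. We also reuse its method of hiding a perturbation where the trajectory is slow to go. Our outer loop is successive elimination (Even-Dar et al., 2006). Its restart schedule adapts the expected-cost transformation of Chen & Li (2015).

**Optimal values from a trajectory.** Averaging observed values to estimate a minimum is an established idea (Mokkadem & Pelletier, 2007; Akhavan et al., 2020). Lan et al. (2012) and Aolaritei et al. (2026) build certificates from stochastic gradient trajectories. Stages that halve the error are standard (Ghadimi & Lan, 2013), as are batches proportional to the step size (Goyal et al., 2017). Here the step is imposed, may lie at the stability limit, and may be correlated with both noises. These features call for a corrected, delayed average and a new batch rule.

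**Noise-induced bias.** Constant steps bias stochastic gradient descent on nonquadratic objectives (Dieuleveut et al., 2020), and noise can drive slow directions (Blanc et al., 2020). Clipping introduces a further bias (Koloskova et al., 2023). Vary et al. (2026) show that an ill-conditioned preconditioner inflates the risk of the iterates. Our lower bounds use related effects, but they apply to every batch policy and every inference from the full transcript.

Table 1: Results per arm for arms with common constants and $L\ge2\mu$. Logarithms are suppressed. Symbols are defined in Section 3.

| Quantity | Anonymous (2027) | This paper | Lower bound |
|---|---|---|---|
| Cost, predictable gain | $n+\frac{n^3\sigma_g^2}{\mu\Delta_{\min}}+\frac{n\sigma_f^2}{\Delta_{\min}^2}$ | $n+\frac{R}{\rho}\frac{\sigma_g^2}{\mu\Delta_i}+\frac{\sigma_f^2}{\Delta_i^2}$ | Theorem 2(a) |
| Cost, general gain | as above | $n+\frac{n\sigma_g^2}{\mu\Delta_i}+\frac{\sigma_f^2}{\Delta_i^2}$ | Theorem 2(a,b) |
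| Largest batch, constant gain, known gap $\Delta$ | $1+\frac{n^2\sigma_g^2}{\mu\Delta}+\frac{\sigma_f^2}{\Delta^2}$ | $1+\frac{\theta R\sigma_g^2}{\Delta}$ | Theorem 3(b) |

## 3 Problem Setup

**Notation.** The letters $c,C$ denote positive universal constants, and $\lesssim$ hides such a constant. We write $\|v\|_S^2=v^\top Sv$.

**Arms and coupling.** Each $f_i:\mathbb R^{d_i}\to\mathbb R$, $i\in[K]$, is $\mu_i$-strongly convex and $L_i$-smooth, with minimizer $x_i^\star$ and minimum $f_i^\star$. The best arm $i^\star$ is unique. Set $\Delta_i=\min\{1,f_i^\star-f_{i^\star}^\star\}$ for $i\ne i^\star$, and $\Delta_{i^\star}=\Delta_{\min}=\min_{i\neq i^\star}\Delta_i$.

The joint state starts at $x^\circ$ and stays in an affine set. Let $P$ project orthogonally onto its tangent space, and let $E_i$ embed block $i$. The *access matrix* and *anchor radius* of arm $i$ are

$$S_i=E_i^\top PE_i,\qquad \mathcal R_i=\|S_i^{-1/2}(x_i^\star-x_i^\circ)\|.$$

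**Oracle and transitions.** In round $t$ the learner uses the history $\mathcal H_{t-1}$ to choose an arm $i$ and a batch size $B_t$. It draws $B_t$ value–gradient pairs at the current state. Their averages are $F_t=f_i(x_{i,t})+\zeta_t^f$ and $G_t=\nabla f_i(x_{i,t})+\zeta_t$. The state then becomes

$$x_{t+1}=x_t-\theta_tPE_iG_t .$$

The application prescribes the scalar *gain* $\theta_t$ as a function of the history, the arm, and $G_t$.

**Assumption 1 (Access and gain).** *Known constants satisfy $0\prec\rho_iI\preceq S_i\preceq R_iI$. In every round of arm $i$,*
$$0<\theta_i^-\le\theta_t\le\theta_i^+:=2/(\mu_i\rho_i+L_iR_i).$$
*The constants $\mu_i,L_i,\theta_i^-$ are known.*

**Assumption 2 (Noise).** *Given $\mathcal H_{t-1}$, both noises are centered. For known $\sigma_{f,i},\sigma_{g,i}$ and all $u\geq 0$,*
$$\Pr(\sqrt{B_t}|\zeta^f_t|>u\mid\mathcal H_{t-1})\le2e^{-u^2/2\sigma_{f,i}^2},\qquad \Pr(\sqrt{B_t}\|\zeta_t\|>u\mid\mathcal H_{t-1})\le2e^{-u^2/2\sigma_{g,i}^2}.$$

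These are the hypotheses of Anonymous (2027, Theorem 2). The two noises may be dependent, and a zero proxy means zero noise.

An arm has *predictable gain* if the learner knows $\theta_t$ before choosing $B_t$, as with any fixed step schedule. Otherwise it has *general gain*. In that case the learner reads $\theta_t$ off the observed move, taking $\theta_t=\theta_i^-$ if $G_t=0$. Define

$$a_i=\mu_i\rho_i,\qquad n_i=\frac1{a_i\theta_i^-}\ge1,\qquad \chi_i=\begin{cases}R_i/\rho_i,&\text{predictable gain},\\ n_i\log(en_i),&\text{general gain}.\end{cases}$$

**Correctness and cost.** A rule is $\delta$-correct if it stops almost surely and errs with probability at most $\delta$. If it stops after round $\tau$, its cost is $C_\tau=\sum_{t\le\tau}B_t$.

## 4 Main Results

### 4.1 Trajectory Averaging

GBC brackets $f_i^\star$ using one large batch at one state, so it must first make that state very accurate. We instead spread the measurement over a stretch of the trajectory. Throughout, $A$ is a sufficiently large universal constant and

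$$Q_i(\varepsilon)=\chi_i\frac{\sigma_{g,i}^2}{\mu_i\varepsilon}+\frac{\sigma_{f,i}^2}{\varepsilon^2}.$$

**Stages.** Fix an arm and drop its index. The horizon is $T=8/a$ unless stated otherwise. A stage with parameters $\varepsilon>0$ and $\iota\ge1$ queries the arm in rounds $t=1,\dots,N$. Here $N$ is the first round in which $\Theta_t=\sum_{s\le t}\theta_s$ reaches $T$. With $\theta_0=0$, the batches are

$$B_t=\lceil\max\{1,\ b_t,\ \beta_f\theta_{t-1}\}\rceil .$$

For predictable gain,

$$b_t=\beta_g\theta_t,\qquad \beta_g=\frac{AR\sigma_g^2}{\varepsilon}\Big(1+\frac{\iota}{aT}\Big).\tag{1}$$

For general gain, put $k_1=\bar k=\theta^+/\theta^-$ and

$$b_t=bk_t,\qquad b=\frac{2A\sigma_g^2(\iota+\log 9n)}{\mu\varepsilon},\qquad k_{t+1}=\min\Big\{\bar k,\ 1+\frac{\mu\|G_{t}\|^2}{L^2\varepsilon}\Big\}.\tag{2}$$

An ordinary stage has $\beta_f=0$. A *measuring* stage has $\beta_f=A\sigma_f^2\iota/(\varepsilon^2T)$, takes one more round with $b_{N+1}=0$, and returns

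$$Y=\frac1{\Theta_N}\sum_{t=1}^N\theta_t\Big(F_{t+1}-\frac{\theta_t}4\|G_t\|_S^2\Big).\tag{3}$$

The gradient correction cancels the excess loss caused by oscillations near the gain ceiling. Pairing $\theta_t$ with the *next* value keeps the value noise centered when $\theta_t$ depends on the current batch.

**Algorithm 1 (Trajectory Averaging).**

*Estimate$(i,\varepsilon,\iota)$.*

1. Query arm $i$ with batch size one and call the observed gradient $G_0$. Put $\bar V=(3\|G_0\|+\sigma_g\sqrt{2\iota})^2/(2\rho\mu^2)$.
2. Let $J\ge0$ be the least integer with $\bar V\le2^J\varepsilon T$.
3. For $j=J,\dots,0$, run a stage with parameters $(2^j\varepsilon,\iota+j)$. Only the last stage measures. Return its $Y$.

*Race$(M,\delta')$.* Let $\iota_k=\log(42Kk^2/\delta')$ and $\ell=M/(4C_0\sum_in_i)$, where $C_0$ is the universal constant in Eq. (13). The $k$-th call on arm $i$, if made at *level* $h$, is Estimate$(i,2^{-h}/3,\iota_k)$.

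1. Call each arm at the largest integer level $h\ge1$ with $n_ih+\iota_1Q_i(2^{-h})\le n_i\ell$, or at level 1 if there is none.
2. In phase $h=1,2,\dots$, call at level $h$ every surviving arm whose latest level is below $h$. Then discard every arm whose latest estimate exceeds the smallest surviving estimate by more than $2^{1-h}$.
3. Answer when one arm remains. Abandon the race if its next batch would take its cost above $M$.

*Main loop.* For $r=1,2,\dots$ and $m=1,\dots,r$, run Race$(2^{r-m},\delta8^{-m}r^{-2})$. Return the first answer. The joint state is never reset.

The following quantities are used only in the analysis:

$$\Omega=eK+\sum_i\Big(L_i+R_i+\sigma_{f,i}+\sigma_{g,i}+\mathcal R_i+\frac1{\mu_i}+\frac1{\rho_i}+\frac1{\theta_i^-}+\frac1{\Delta_i}\Big),$$

$$\Lambda=\log\big(\Omega\log(e/\delta)\big),\qquad \iota_\star=\log(K\Lambda/\delta).$$

**Theorem 1 (Trajectory Averaging).** *Under Assumptions 1 and 2, Algorithm 1 is $\delta$-correct for every $\delta\in(0,1)$, and $\mathbb EC_\tau\le CH$, where*

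$$H=\sum_{i=1}^K\left[\Lambda n_i+\iota_\star\,\chi_i\frac{\sigma_{g,i}^2}{\mu_i\Delta_i}+\iota_\star\frac{\sigma_{f,i}^2}{\Delta_i^2}\right].\tag{4}$$

*With probability at least $1-\delta$, it returns $i^\star$ at cost at most $CH$.*

*Proof.* See Appendix A.2.

**Discussion.** The GBC bound has order at least $2^{h_\delta}\sum_in_i$, where $h_\delta$ is its deciding phase. For common constants with $L\ge2\mu$, Eq. (25) of Anonymous (2027) forces
$$2^{h_\delta}\gtrsim\Big(\frac{\sigma_f^2}{\Delta_{\min}^{2}}+\frac{n^2\sigma_g^2}{\mu\Delta_{\min}}\Big)\log\frac1\delta .$$
This gives the entries of Table 1. Theorem 1 saves a factor $n$ on value noise and, up to logarithms, at least $n^2$ on gradient noise.

On the uniformly controlled families of that paper, $\iota_\star=O(\log(K/\delta)+\log\log(e/\Delta_{\min}))$. The first two terms of (4) are then $O(\iota_\star/\Delta_{\min})$. Its Corollary 1 follows, and the leading term becomes that of ordinary successive elimination without coupling.

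### 4.2 Lower bounds

The instances below have $K-1$ *challengers* with public constants $\mu,L,\rho,\sigma_f,\sigma_g$, $R=1$, and $\theta^-=\theta$. Arm $K$ is best, is noiseless, and has $n_K=1$, so it contributes only $\Lambda$ to (4).

**Theorem 2 (All three terms are necessary).** *Let $K\ge2$, $\delta\le1/4$, $0<\rho\le1/2$, $L\ge16\mu>0$, $\sigma_f,\sigma_g>0$, and $0<\theta\le\theta^+$. Put $n=1/(\mu\rho\theta)$, and fix gaps $\Delta_1,\dots,\Delta_{K-1}\in(0,1]$. The following bounds hold for every rule that is $\delta$-correct on all instances with the given public constants.*

*(a) For each $D>0$ with $\mu\rho D^2\ge192\max_j\Delta_j$, there is an instance with constant challenger gain $\theta$ and challenger radii $D$ on which*

$$\mathbb EC_\tau\ge c\sum_{j<K}\left[n\log\frac{\mu\rho D^2}{\Delta_j}+\frac1\rho\,\frac{\sigma_g^2}{\mu\Delta_j}+\frac{\sigma_f^2}{\Delta_j^2}\log\frac1\delta\right].$$

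*(b) If $2\theta\le\theta^+$, there is an instance with challenger gains in $\{\theta,2\theta\}$, Gaussian noise, and radii polynomial in the parameters and their inverses, on which*

$$\mathbb EC_\tau\ge c\sum_{j<K}n\,\frac{\sigma_g^2}{\mu\Delta_j}.$$

*Proof.* See Appendix A.3.

Constant gains are a special case of general gains. Hence (4) has the optimal worst-case order in both regimes, up to logarithmic factors.

In (a), noise in well-accessible directions pushes a poorly accessible coordinate away from the minimizer. The learner must suppress this noise for the whole time the slow coordinate needs to arrive. In (b), the gain favors outward moves, which creates a drift of order $\sigma_g/\sqrt{B_t}$ per unit of gain.

### 4.3 When are frozen batches needed?

**Theorem 3 (Batch threshold).** *Let $\delta\in(0,1)$.*

*(a) Under Assumptions 1 and 2 with known constant gains $\theta_i$, fix $\Delta\in(0,1]$. Some rule is $\delta$-correct whenever $\Delta_{\min}\ge\Delta$ and uses batches of size at most $\lceil\max\{1,C\theta_iR_i\sigma_{g,i}^2/\Delta\}\rceil$ on arm $i$.*

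*(b) In the instance of Theorem 2(a), suppose all batches on challenger $j$ must be smaller than $c\theta\sigma_g^2/\Delta_j$. Then a second instance, with the same public constants and with arm $j$ best by a gap $\Delta_j$, has the same transcript law under every policy.*

*(c) Replace the gain floor by known deterministic schedules $\theta_{i,t}\in(0,\theta_i^+]$ with $\theta_{i,t}\to0$ and $\sum_t\theta_{i,t}=\infty$. Then a $\delta$-correct rule exists with $B_t\equiv1$ and no knowledge of the gaps.*

*Proof.* See Appendix A.4.

### 4.4 Vanishing access at a fixed gap

Anonymous (2027, Section 4.3) notes that its lower bounds do not combine a bounded anchor radius, a fixed gap, and $\rho\downarrow0$. No class of instances with these properties can force a diverging cost.

**Proposition 1 (Bounded radius).** *Fix $K,\delta,\Delta,D$ and the constants $L_i,R_i,\theta_i^-,\sigma_{f,i},\sigma_{g,i}$. Under Assumptions 1 and 2, some rule is $\delta$-correct whenever $\sum_i\mathcal R_i\le D$ and $\Delta_{\min}\ge\Delta$. Its cost has a deterministic bound independent of all $\rho_i$ and $\mu_i$.*

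*Proof.* See Appendix A.4.

**Limitations.** The upper and lower cost bounds differ by logarithms, including a factor $\log(1/\delta)$ in the gradient-noise term. The lower bounds take $R=1$ and $L\ge16\mu$. Theorems 2(a) and 3(b) use dimension of order $1+\sigma_g^2/(\mu\Delta_j)$, so they do not exclude better results in fixed dimension. We have not optimized constants or run experiments.

## A Proofs and Technical Details

Appendix A.1 analyses Estimate, and A.2 deduces Theorem 1. Appendix A.3 proves Theorem 2, and A.4 proves Theorem 3 and Proposition 1.

**Standard facts.** Let $f$ be $\mu$-strongly convex and $L$-smooth, with $z=x-x^\star$ and $g=\nabla f(x)$. Then (Nesterov, 2004, Theorems 2.1.5 and 2.1.12)

$$\frac{\|g\|^2}{2L}\le f(x)-f^\star\le\langle g,z\rangle-\frac{\|g\|^2}{2L},\qquad \langle g,z\rangle\ge\frac{\mu L\|z\|^2+\|g\|^2}{\mu+L}.\tag{5}$$

Suppose $X_t$ is conditionally centered, with conditional tail $2e^{-u^2/2s_t^2}$ for a predictable $s_t$. Its conditional moment generating function is at most $e^{C\lambda^2s_t^2}$ (Vershynin, 2018, Proposition 2.5.2). Fix $\lambda>0$. By Ville's inequality, with probability at least $1-2e^{-\iota}$,

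$$\Big|\sum_{t\le N}X_t\Big|\le C\lambda\sum_{t\le N}s_t^2+\frac\iota\lambda\quad\text{for all }N.\tag{6}$$

### A.1 Estimating one optimum

Fix an arm and a stage. In this subsection $x_t$ is the arm's block, so $x_{t+1}=x_t-\theta_tSG_t$. Put

$$z_t=x_t-x^\star,\quad g_t=\nabla f(x_t),\quad V_t=\tfrac12\|z_t\|_{S^{-1}}^2,\quad D_t=\langle g_t,z_t\rangle-\tfrac{\theta_t}2\|g_t\|_S^2,\quad W=\sum_{t\le N}\theta_tD_t .$$

We often use $\theta^+LR\le2$ and $a\theta^+\le1$. In particular, $\Theta_N\le2T$ when $T\ge8/a$. On every path,

$$D_t\ge aV_t\ge\frac{a\|z_t\|^2}{2R},\qquad D_t\ge\Big(1-\frac{\theta_t}{\theta^+}\Big)\langle g_t,z_t\rangle,\qquad D_t\ge\mu\Big\|z_t-\frac{g_t}L\Big\|^2.\tag{7}$$

For the first bound, apply the last inequality of (5) to $y\mapsto f(x^\star+S^{1/2}y)$. This function is $a$-strongly convex and $LR$-smooth, and $\theta_t/2\le1/(a+LR)$. For the second, use $\|g\|_S^2\le RL\langle g,z\rangle$. For the third, put $p=z-g/L$. Then $D_t\ge\langle g,p\rangle\ge0$. The last inequality of (5) reads $\langle g-\mu z,p\rangle\ge0$, so $\langle g,p\rangle\ge\mu\langle z,p\rangle\ge\mu\|p\|^2$.

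Call a sequence $\langle\zeta_t,v_t(\theta_t)\rangle+\varrho_t$ a *noise term* if both of the following hold.

- The map $v_t:[0,\theta^+]\to\mathbb R^d$ is $\mathcal H_{t-1}$-measurable, vanishes at zero, and is $C\|z_t\|$-Lipschitz.
- The remainder satisfies $|\varrho_t|\le C\theta_t^2R\|\zeta_t\|^2$.

**Lemma 1 (Pathwise inequalities).** *There are noise terms whose sums $Z_1,\dots,Z_4$ over $t\le N$ satisfy*

$$W\le V_1+Z_1,\qquad V_{N+1}\le\frac W{aT}+|Z_2|,\tag{8}$$

*and, in a measuring stage,*

$$\Big|\Theta_N(Y-f^\star)-\sum_{t\le N}\theta_t\zeta_{t+1}^f\Big|\le2V_1+|Z_1|+|Z_3|+|Z_4|.\tag{9}$$

*These bounds hold for arbitrary batch sizes and any $T>0$, except that the claim involving $Z_2$ requires $T\ge\theta^+$.*

*Proof.* All Lipschitz bounds below follow from $\theta^+\|Sg_t\|\le2\|z_t\|$ and $\theta^+LR\le2$. Expanding the square gives

$$V_{t+1}=V_t-\theta_tD_t+\xi_t,\qquad \xi_t=\langle\zeta_t,-\theta_tz_t+\theta_t^2Sg_t\rangle+\tfrac12\theta_t^2\|\zeta_t\|_S^2 .$$

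Thus $Z_1=\sum\xi_t$ gives the first bound. Next, by (7),

$$\Theta_tV_{t+1}-\Theta_{t-1}V_t=\Theta_t(V_{t+1}-V_t)+\theta_tV_t\le\Theta_t\xi_t+\theta_tD_t/a.$$

The sequence $(\Theta_{t-1}+\theta_t)\xi_t/T$ is a noise term, because $\Theta_{t-1}<T$ and $\theta^+\le T$. Let $Z_2$ be its sum. Summing the display and using $\Theta_N\ge T$ gives the second bound.

For (9), put $e_t=f(x_t)-f^\star-\frac{\theta_t}4\|g_t\|_S^2$. Since $\frac{\theta_t}4\|g_t\|_S^2\le\|g_t\|^2/(2L)$, Eq. (5) gives $0\le e_t\le D_t$. Hence
$$0\le\sum\theta_te_t\le V_1+Z_1 .$$

Smoothness gives $f(x_{t+1})\le f(x_t)-\theta_t\langle g_t,SG_t\rangle+\frac12LR\theta_t^2\|G_t\|_S^2$. Therefore

$$c_t:=f(x_t)-f(x_{t+1})+m_t\ge0,\qquad m_t=(LR\theta_t^2-\theta_t)\langle\zeta_t,Sg_t\rangle+\tfrac12LR\theta_t^2\|\zeta_t\|_S^2 .$$

The sequence $\theta^+m_t$ is a noise term. With $Z_3$ its sum,

$$0\le\sum\theta_tc_t\le\theta^+\sum c_t\le\theta^+(f(x_1)-f^\star)+Z_3\le2V_1+Z_3 .$$

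Finally,

$$\theta_t\Big(F_{t+1}-\tfrac{\theta_t}4\|G_t\|_S^2-f^\star\Big)=\theta_t(\zeta^f_{t+1}+e_t-c_t)+\Big[\theta_tm_t-\tfrac{\theta_t^2}2\langle\zeta_t,Sg_t\rangle-\tfrac{\theta_t^2}4\|\zeta_t\|_S^2\Big].$$

The bracket is a noise term. Calling its sum $Z_4$ and summing proves (9). □

In Lemmas 2–4, any $T\ge8/a$ is allowed for predictable gain, and $T=8/a$ for general gain.

**Lemma 2 (Noise control).** *With conditional probability at least $1-10e^{-\iota}$,*

$$\max_{k\le4}|Z_k|\le CA^{-1/2}(W+\varepsilon T).\tag{10}$$

*For general gain, on the same event,*

$$\varepsilon\theta^-\sum_{t\le N}k_t\le7(W+\varepsilon T).\tag{11}$$

*Proof.* Take $\lambda=\sqrt A\,\iota/(\varepsilon T)$ in (6). A martingale is then bounded by the right side of (10) whenever its scales satisfy, pathwise,

$$s_t^2\lesssim\theta_tD_t\,\frac{\varepsilon T}{A\iota}.\tag{12}$$

*Predictable gain.* The linear part of each noise term is a martingale difference. By (7) and (1), its scale satisfies
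$$s_t^2\lesssim\frac{\theta_t^2\|z_t\|^2\sigma_g^2}{B_t}\lesssim\theta_tD_t\frac{R\sigma_g^2}{a\beta_g},$$
which gives (12).

For the remainders, we may assume $\sigma_g>0$. Integrating the tail bound gives $\mathbb E[\exp(B_t\|\zeta_t\|^2/4\sigma_g^2)\mid\mathcal H_{t-1}]\le3$. Since $a\theta_t\le1$ is predictable, Jensen's inequality shows that
$$\exp\sum_{s\le t} a\theta_s\big(B_s\|\zeta_s\|^2/4\sigma_g^2-\log3\big)$$
is a supermartingale. Thus, except with probability $e^{-\iota}$,

$$\sum\theta_t^2R\|\zeta_t\|^2\le\frac R{\beta_g}\sum\theta_tB_t\|\zeta_t\|^2\le\frac{4R\sigma_g^2}{\beta_g}\Big(2T\log3+\frac\iota a\Big)\lesssim\frac{\varepsilon T}A .$$

*General gain.* Here $N\le9n$. By (2) and a union bound, except with probability $2e^{-\iota}$,

$$\|\zeta_t\|^2\le\frac{\mu\varepsilon}{Ak_t}\quad\text{for all }t\le N .$$

Work on this event. Because $\theta_tR\mu\le2$, the remainders sum to at most $C\varepsilon T/A$.

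We first prove (11). If $\theta_t\ge\theta^+/2$, then $\varepsilon\theta^-k_{t+1}\le2\varepsilon\theta_t$. Otherwise (5) and (7) give $D_t\ge\|g_t\|^2/(2L)$, so $\varepsilon k_{t+1}\le3\varepsilon+4D_t$. In both cases $\varepsilon\theta^-k_{t+1}\le\theta_t(3\varepsilon+4D_t)$. Summing and adding $\varepsilon\theta^-k_1\le\varepsilon T$ gives (11).

To bound the linear parts, split the rounds according to the predictable event $\{k_t=\bar k\}$.

Suppose $k_t<\bar k$, so that $t\ge2$. Smoothness gives $\|g_t\|\le3\|G_{t-1}\|+\|\zeta_{t-1}\|$, hence $\mu\|g_t\|^2/L^2\le18\varepsilon k_t$. The third bound in (7) then gives $\mu\|z_t\|^2\le2D_t+36\varepsilon k_t$. Consequently

$$|\langle\zeta_t,v_t(\theta_t)\rangle|\lesssim\theta_t\|\zeta_t\|\|z_t\|\lesssim A^{-1/2}\theta_t(D_t+\varepsilon).$$

The sum of these terms obeys (10).

Suppose $k_t=\bar k$. Write $v_t(\theta_t)=v_t(\theta^+)+[v_t(\theta_t)-v_t(\theta^+)]$. The first part gives a martingale difference with

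$$s_t^2\lesssim\frac{(\theta^+)^2\|z_t\|^2\sigma_g^2}{B_t}\lesssim\theta^+\theta^-\,\frac{RD_t}a\,\frac{\mu\varepsilon}{A\iota}.$$

This satisfies (12), because $\theta^+R\mu\le2$ and $\theta^-\le\theta_t$. For the second part, (7) gives $(\theta^+-\theta_t)\mu\|z_t\|^2\le\theta^+D_t$. Since $\theta^+=\theta^-k_t$ in these rounds,

$$(\theta^+-\theta_t)^2\|z_t\|^2\|\zeta_t\|^2\le\frac{\theta^+\theta^-D_t\varepsilon}A\le\frac{(\theta_tD_t)(\varepsilon\theta^-k_t)}A .$$

By the arithmetic–geometric mean inequality and (11), these contributions also sum to at most $CA^{-1/2}(W+\varepsilon T)$.

Each case applies (6) four times, so the total failure probability is at most $10e^{-\iota}$. □

**Lemma 3 (One stage).** *Suppose $V_1\le\varepsilon T$. With conditional probability at least $1-12e^{-\iota}$, we have $V_{N+1}\le\varepsilon T/2$, and a measuring stage has $|Y-f^\star|\le3\varepsilon$. If $T=8/a$, the cost on this event is at most $C(n+\iota Q(\varepsilon))$.*

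*Proof.* Choose $A$ so that the coefficient in (10) is at most $1/12$. Then (8) gives $W\le2\varepsilon T$, so $|Z_k|\le\varepsilon T/4$ for all $k$. Since $aT\ge8$, it also gives $V_{N+1}\le\varepsilon T/2$.

The weight $\theta_t\mathbf 1\{t\le N\}$ is known before round $t+1$. Thus $\theta_t\zeta^f_{t+1}$ is a martingale difference. Its squared scales $\theta_t^2\sigma_f^2/B_{t+1}$ sum to at most $2\varepsilon^2T^2/(A\iota)$. Applying (6) with the same $\lambda$ and large $A$ bounds its sum by $\varepsilon T/4$. Now (9) gives $|Y-f^\star|\le3\varepsilon$.

The cost is at most $2(N+1)+\sum b_t+\beta_f\Theta_N$. For $T=8/a$ we have $N\le9n$ and $\beta_f\Theta_N\lesssim\iota\sigma_f^2/\varepsilon^2$. For predictable gain, $\sum b_t\le2\beta_gT$. For general gain, (11) gives $\sum b_t\le21bT/\theta^-$. Both are at most $C\iota\chi\sigma_g^2/(\mu\varepsilon)$. □

**Lemma 4 (Estimate).** *From any history, with conditional probability at least $1-21e^{-\iota}$, Estimate$(i,\varepsilon,\iota)$ has error at most $3\varepsilon$. If $T=8/a$, its cost on this event is at most $C(n(J+1)+\iota Q(\varepsilon))$.*

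*Proof.* Except with probability $2e^{-\iota}$, the first query has $\|\zeta_0\|\le\sigma_g\sqrt{2\iota}$. After its update,

$$\|z\|\le\frac{\|G_0\|+\|\zeta_0\|}\mu+\frac{2\|G_0\|}L,$$

so $V\le\|z\|^2/(2\rho)\le\bar V$. Apply Lemma 3 successively for $j=J,\dots,0$. The failure probabilities total at most $(2+12\sum_{j\ge0}e^{-j})e^{-\iota}\le21e^{-\iota}$. The cost bound follows from $Q(2^j\varepsilon)\le2^{-j}Q(\varepsilon)$. □

For predictable gain, the accuracy claim did not use $\theta^-$. It only requires every stage to end.

### A.2 Proof of Theorem 1

By Lemma 4, the $k$-th call on arm $i$, made at level $h$, is *successful* with conditional probability at least $1-21e^{-\iota_k}$. This means that its error is at most $2^{-h}$ and its cost is at most

$$C_0\big(n_i(h+J_0)+\iota_kQ_i(2^{-h})\big)\quad\text{for any }J_0\ge2+\log_2\max\{1,a_i\bar V\}.\tag{13}$$

*Step 1 (correctness).* To analyse a race, let it continue past its budget. This changes nothing before the moment it would be abandoned. All its calls are successful with conditional probability at least $1-\delta'$.

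On that event the best arm is never discarded. An arm $i\ne i^\star$ is discarded by the first phase $h_i$ with $2^{2-h_i}<\Delta_i$, and $2^{-h_i}\ge\Delta_i/8$. The race therefore ends by phase $\bar h=h_{i^\star}:=\max_{i\ne i^\star}h_i$, and $\bar h\lesssim\Lambda$. Over all races, the probability of a wrong answer is at most $\sum_{r,m}\delta8^{-m}r^{-2}<\delta/4$.

*Step 2 (state envelope).* The point $y_i=x^\circ+PE_iS_i^{-1}(x_i^\star-x_i^\circ)$ is feasible, has $i$-th block $x_i^\star$, and satisfies $\|y_i-x^\circ\|=\mathcal R_i$. On the feasible set, $x\mapsto f_i(x_i)$ is convex and $L_iR_i$-smooth. Its gradient step with gain at most $2/(L_iR_i)$ is therefore nonexpansive and fixes $y_i$. In each round of arm $i$, the joint state thus satisfies

$$\|x_{t+1}-y_i\|\le\|x_t-y_i\|+\theta_t\|\zeta_t\|.\tag{14}$$

In particular, one round increases $\|x-x^\circ\|$ by at most $2\Omega+\Omega^2\|\zeta_t\|$.

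Fix race $(r,m)$. The budgets up to and including it total less than $2^{r+1}$. Except with probability $\delta8^{-m}$, the first $2^{r+1}$ rounds all have
$$\|\zeta_t\|\le\bar\zeta:=\Omega\sqrt{2\log(2^{r+2}8^m/\delta)}.$$
Throughout these rounds, $\|x_t-x^\circ\|\le2^{r+1}(2\Omega+\Omega^2\bar\zeta)$ and $\|G_t\|\le\Omega(\|x_t-x^\circ\|+\Omega)+\bar\zeta$. Hence a single deterministic $J_0\lesssim\Lambda+r$ works in (13) for every call begun before the race would be abandoned.

*Step 3 (a sufficient budget).* Work on the events of Steps 1 and 2, and suppose $\ell\ge2(J_0+\bar h)$. By the choice of starting levels, the first calls cost at most

$$C_0\sum_i\big(2n_i\ell+\iota_1Q_i(1/2)\big)\le M/2+C\iota_1\sum_iQ_i(\Delta_i).$$

A later call on arm $i$ has a level $h\le h_i$ that violates the starting-level inequality. Thus
$$\iota_1Q_i(2^{-h})>n_i(\ell-h)\ge n_i(h+J_0),$$
and the call costs at most $2C_0\iota_{\bar h}Q_i(2^{-h})$. These bounds grow geometrically in $h$, so they sum to at most $C\iota_{\bar h}Q_i(\Delta_i)$.

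Also $\iota_{\bar h}\lesssim\iota_\star+m+\log r$. The condition on $\ell$ therefore holds, and the race answers within its budget, as soon as

$$2^{r-m}\ge C\Big[(\Lambda+r)\sum_in_i+(\iota_\star+m+\log r)\sum_iQ_i(\Delta_i)\Big].\tag{15}$$

*Step 4 (tail of the cost).* Take $r_m=\lceil\log_2(C'H)\rceil+2m$. Since $\log H\lesssim\Lambda$, the right side of (15) at $r=r_m$ is at most $C(m+\log C')H$. The left side is at least $C'2^mH$. For a large universal $C'$, condition (15) therefore holds for every $m\ge1$, and

$$\Pr(C_\tau>4C'4^mH)\le2\delta8^{-m}.$$

This gives almost-sure stopping and $\mathbb EC_\tau\lesssim H$. Taking $m=1$ and adding the error probability from Step 1 gives the last claim. □

### A.3 Proof of Theorem 2

#### A.3.1 Common construction

Challenger $j$ has block $(u_j,w_j)$, and arm $K$ has block $y=(y_1,\dots,y_{K-1})$. Impose

$$\sqrt{1-\rho}\,(u_j-u_j^\circ)=\sqrt\rho\,y_j,\qquad j<K,$$

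and start at $u_j=u_j^\circ$, $w_j=0$, $y=0$. Then $S_j=\operatorname{diag}(\rho I,I)$ and $S_K=(1-\rho)I$.

Let $f_K(y)=\|y\|^2/2$, with an exact oracle and gain $\theta_K^-=\theta_K^+=1/(1-\rho)$. Querying arm $K$ resets every $u_j$ to $u_j^\circ$ and leaves $w_j$ unchanged. Challengers do not move one another.

The base instance has $f_j=\Delta_j+\phi_j$. In both constructions below, $\phi_j$ has minimum zero at the origin and Hessian between $2\mu I$ and $4\mu I$.

Let $\psi(v)=(1-\|v\|^2)_+^3$. Direct differentiation shows that $\psi$ is $C^2$ in any dimension, with $\|\nabla\psi\|\le2$ and $\|\nabla^2\psi\|_{\rm op}\le6$. Put $r_j=\sqrt{12\Delta_j/\mu}$. Alternative $j$ replaces $f_j$ by $f_j-2\Delta_j\psi(\cdot/r_j)$ and keeps the noise and gain rules.

The new Hessian lies between $\mu I$ and $5\mu I$. The new minimum is $-\Delta_j$, so arm $j$ becomes best. The two instances agree until arm $j$ is queried in the open ball of radius $r_j$ about the origin. Call such a query a *hit*.

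On the base instance, the probability of answering $K$ without a hit is at most $\delta$, since that event has the same probability under alternative $j$. Hence

$$\Pr(\text{arm }j\text{ has a hit before stopping})\ge1-2\delta\ge1/2.\tag{16}$$

Write $C^{(j)}$ for the cost spent on arm $j$.

#### A.3.2 Part (a)

Fix $j$ and drop its index. Let $s=50r$, $u\in\mathbb R$, and $w\in\mathbb R^d$, where $d\ge\max\{2,\sigma_g^2/(4\mu^2s^2)\}$. Take $u^\circ=\sqrt\rho D\ge4r$, so the anchor radius is $D$. Define

$$\phi(u,w)=\frac{3\mu}2(u^2+\|w\|^2)-\frac{\mu s^2}8\big(1-\psi(w/s)\big)\sin(u/s).$$

The second term has zero value and gradient at the origin. Its Hessian has norm at most $\mu(6+2)/8=\mu$. So $\phi$ is admissible.

Value noise is $\mathcal N(0,\sigma_f^2)$. Independently, each pair has gradient noise $\sigma_g(e_I-\mathbf 1/d)$ in the $w$ coordinates, where $I$ is uniform on $[d]$, and none in $u$. This noise is centered and has norm at most $\sigma_g$. The Hilbert-space Hoeffding inequality (Pinelis, 1994, Theorem 3.5) says that an average of $B$ such independent vectors has norm above $v/\sqrt B$ with probability at most $2e^{-v^2/2\sigma_g^2}$. Assumption 2 therefore holds.

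Put $\gamma=4\mu\theta\le1/2$, so that $\rho\gamma=4/n\le1/4$. Let $k=\lceil1/(4\gamma)\rceil$. Count only the rounds of this arm, and call a round *quiet* if $\|w\|<s$ at its query.

*Step 1 (a hit needs many quiet rounds).* The update is $u^+=u-\rho\theta\,\partial_u\phi$, where

$$\partial_u\phi=3\mu u-\frac{\mu s}8\big(1-\psi(w/s)\big)\cos(u/s).$$

Considering $0\le u\le s$ and $u>s$ separately gives $\partial_u\phi\le4\mu u$. Thus $u$ stays positive and

$$u^+\ge(1-4/n)u.\tag{17}$$

If a round is not quiet and $u\le2r$, then $\partial_u\phi\le\mu r(6-6.25\cos0.04)<0$, so $u$ increases.

Consider the stretch from the last reset, or from the start, to a hit. After the last time that $u>2r$, the next value is at least $1.5r$ by (17). From then on, only quiet rounds decrease $u$, each by at most $8r/n$. Reaching $u<r$ therefore takes at least $n/16$ quiet rounds. Each of them has at least $k$ predecessors, because $(1-\rho\gamma)^ku^\circ\ge\frac58\cdot4r>2r$.

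*Step 2 (quiet rounds need large batches).* The gradient $\nabla_w\phi$ equals $w$ times a scalar in $[2\mu,4\mu]$. Each update thus multiplies $w$ by a number in $[1-\gamma,1-\gamma/2]$ and subtracts $\theta$ times the averaged noise. On every path,

$$w_t=-\theta\sigma_g\sum_\nu\alpha_\nu(e_{I_\nu}-\mathbf 1/d),$$

where $\nu$ ranges over past pairs, $\alpha_\nu\ge0$, and $\sum\alpha_\nu\le2/\gamma$. A pair from round $t-l$ with $l\le k$ has
$$\alpha_\nu\ge\frac{(1-\gamma)^{k-1}}{B_{t-l}}\ge\frac3{4B_{t-l}}.$$

Since the coefficients are nonnegative,

$$\Big\|\sum\alpha_\nu(e_{I_\nu}-\mathbf 1/d)\Big\|^2=\Big\|\sum\alpha_\nu e_{I_\nu}\Big\|^2-\frac{(\sum\alpha_\nu)^2}d\ge\sum\alpha_\nu^2-\frac4{\gamma^2d}.$$

By the choice of $d$,
$$\|w_t\|^2\ge\frac9{16}\theta^2\sigma_g^2\sum_{l=1}^kB_{t-l}^{-1}-s^2 .$$
In a quiet round with $k$ predecessors, this gives $\sum_lB_{t-l}^{-1}\le4s^2/(\theta\sigma_g)^2$. By Cauchy–Schwarz,

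$$\frac1k\sum_{l=1}^kB_{t-l}\ge\frac{k\theta^2\sigma_g^2}{4s^2}\ge B_\star:=\frac{\theta\sigma_g^2}{64\mu s^2}=c\,\frac{\theta\sigma_g^2}{\Delta_j}.\tag{18}$$

*Step 3 (the three costs).* Sum (18) over the quiet rounds of Step 1. Each batch appears in at most $k$ windows, so a hit costs at least $nB_\star/16=c\sigma_g^2/(\mu\rho\Delta_j)$.

By (17), a hit also needs at least $\frac n8\log(u^\circ/r)\ge\frac n{32}\log(\mu\rho D^2/\Delta_j)$ rounds. By (16), $\mathbb EC^{(j)}$ is at least half of each of these two quantities.

For the last term, compare the base instance with the one in which $f_j$ is lowered by the constant $2\Delta_j$. Only the value observations of arm $j$ change, with relative entropy $2\Delta_j^2/\sigma_f^2$ per pair. The chain rule and data processing, as in Kaufmann et al. (2016, Lemma 1), give

$$\frac{2\Delta_j^2}{\sigma_f^2}\,\mathbb EC^{(j)}\ge(1-2\delta)\log\frac{1-\delta}\delta\ge c\log\frac1\delta.$$

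Average the three bounds and sum over $j$. □

#### A.3.3 Part (b)

Take $u_j\in\mathbb R^4$, $w_j\in\mathbb R$, and $\phi_j=\frac{3\mu}2(\|u_j\|^2+w_j^2)$. Each pair has gradient noise $\mathcal N(0,\frac14\sigma_g^2I_4)$ in $u_j$ and none in $w_j$, so $w_j\equiv0$. Assumption 2 holds because a chi-square variable with four degrees of freedom has tail $e^{-v/2}(1+v/2)\le2e^{-v/8}$.

The gain is $2\theta$ if the $u_j$-part of $G_t$ has negative inner product with the current $u_j$, and $\theta$ otherwise. This rule depends on neither the batch size nor the instance.

*Step 1 (one update).* Put $q=3/n\le1/10$. Rotate and rescale so that the current $u$ is $e_1$. The next point is $e_1+\omega X$, where

$$X=-qe_1+s\xi,\qquad\xi\sim\mathcal N(0,I_4),\qquad s=\frac{\rho\theta\sigma_g}{2\sqrt B\|u\|},\qquad\omega=1+\mathbf 1\{X_1>0\}.$$

Let $\Psi(s)=\mathbb E\|e_1+\omega X\|^{-2}$. For $v\in\mathbb R^4\setminus\{0\}$, the identity $\|x\|^{-2}=\int_0^\infty e^{-t\|x\|^2}dt$ gives

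$$\mathbb E\|v+s\xi\|^{-2}=\int_0^\infty\frac{e^{-t\|v\|^2/(1+2ts^2)}}{(1+2ts^2)^2}\,dt=\frac{1-e^{-\|v\|^2/2s^2}}{\|v\|^2}\le\min\Big\{\frac1{\|v\|^2},\frac1{2s^2}\Big\}.$$

Pointwise, $\|e_1+\omega X\|\ge\|e_1+X\|$. Hence $\Psi(s)\le(1-q)^{-2}\le1+3q$ for all $s$, and $\Psi(s)\le1$ for $s\ge1$.

Now let $2q\le s\le1$. The event $\{\xi_1\ge1,\|\xi\|\le2\}$ has a universal probability $p_0>0$. On it, $X_1\ge s/2$ and $\|X\|\le3$, so

$$\|e_1+X\|^{-2}-\|e_1+2X\|^{-2}\ge\frac{2X_1}{4^2\cdot7^2}\ge\frac s{784}.$$

Thus $\Psi(s)\le1+3q-p_0s/784$. With $M_0=2352/p_0$, we conclude that $\Psi(s)\le1$ whenever $s\ge M_0q$.

If instead $s<M_0q$, the definition of $s$ gives $\|u\|^{-2}<36M_0^2\mu^2B/\sigma_g^2$. In both cases,

$$\mathbb E\big[\|u^+\|^{-2}\mid\mathcal H_{t-1}\big]\le\|u\|^{-2}+\kappa B,\qquad\kappa=\frac{324M_0^2\mu^2}{n\sigma_g^2}.\tag{19}$$

*Step 2 (stopping).* Choose $\|u_j^\circ\|^2=\max\{4r_j^2,K/\kappa\}$. A query of arm $K$ then increases $\|u_j\|^{-2}$ by at most $\kappa/K$.

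Stop this process when $\|u_j\|<r_j$ or when the rule stops, whichever is first. Sum (19) up to a truncation of that time and apply Fatou's lemma. With (16), this yields

$$\frac1{2r_j^2}\le\frac1{4r_j^2}+\kappa\,\mathbb E\big[C^{(j)}+C^{(K)}/K\big].$$

Summing over $j<K$ gives
$$\mathbb EC_\tau\ge\sum_{j<K}\frac1{4\kappa r_j^2}=c\sum_{j<K}\frac{n\sigma_g^2}{\mu\Delta_j}. \qquad\square$$

### A.4 Proofs of Theorem 3 and Proposition 1

*Proof of Theorem 3.* (a) Call Estimate once per arm, with $\varepsilon=\Delta/7$, $\iota=\log(21K/\delta)$, and

$$T=\max\{8\iota/a,\ A\theta\sigma_f^2\iota/\varepsilon^2\}.$$

Return the arm with the smallest estimate. Lemma 4 gives correctness. This choice of $T$ makes $\beta_f\theta\le1$. The coefficient $\beta_g$ is largest in the final stage, where it is at most $2AR\sigma_g^2/\varepsilon$. The batch bound follows.

(b) If every batch on arm $j$ is smaller than $B_\star$, then (18) cannot hold, so no path has a hit. The base instance and alternative $j$ therefore have the same transcript law.

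(c) In phase $h=1,2,\dots$, estimate every arm with $\varepsilon=2^{-h}/3$ and $\iota=\log(42Kh^2/\delta)$. Before each call, make single queries until all remaining gains $\theta$ of that arm satisfy $\theta\max\{\beta_g,\beta_f\}\le1$ for the final-stage coefficients. All batches in the call then equal one. Every stage ends because the gains have divergent sum.

Stop when one estimate is more than $2^{1-h}$ below all the others. By Lemma 4, the failure probabilities sum to less than $\delta$, which gives correctness. By Borel–Cantelli, almost surely only finitely many calls fail. Any phase without failures and with $2^{2-h}<\Delta_{\min}$ stops the rule. □

*Proof of Proposition 1.* Run one measuring stage per arm, with $T=64D^2/\Delta$ and a common constant batch size $B$. Return the arm with the smallest estimate (3).

The total number of rounds is at most $\sum_i(T/\theta_i^-+2)$. The total gain is at most $\sum_i(T+4/(L_iR_i))$. Choose $\eta>0$ so that $\eta$ times this last bound is at most $D$. Choose $B$ so that, with probability $1-\delta$, all averaged noises have norm at most $\eta$. Neither choice involves $\rho_i$ or $\mu_i$.

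On that event, (14) shows that any prefix of arm $i$'s stage increases $\|x-x^\circ\|$ by at most $2\mathcal R_i+\eta\sum_t\theta_t$. Hence $\|x-x^\circ\|\le3D$ and $\|x-y_i\|\le4D$ throughout.

The matrix $S_i^{-1/2}E_i^\top P$ has orthonormal rows, so $2V_t\le\|x_t-y_i\|^2$. Thus $V_t\le8D^2$ and $\|z_t\|\le4D$. By (9) and the definition of a noise term,

$$|Y-f_i^\star|\le\frac{16D^2}T+C\Big(\eta+\eta D+\frac{\eta^2}{L_i}\Big).$$

The first term equals $\Delta/4$. Taking $\eta$ smaller if necessary, again independently of $\rho_i$ and $\mu_i$, makes every error less than $\Delta/2$. □
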